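# Nearly Tight Competitive Bounds for Working-Set Selection in Dual-Degenerate Path-Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set path-following methods for parametric nonlinear programs with nonunique multipliers carry a working set of constraints with linearly independent gradients, and replace it in a multiplier jump step. We study how well this step can be performed without knowing the future of the path. We adopt the assumptions of Kungurtsev and Jäschke and compare the number of successive working sets with the fewest possible in hindsight. For $d\ge3$ degrees of freedom and $m\ge2d$ inequalities, every deterministic rule has competitive ratio at least $\lfloor m/d\rfloor^{d-2}/(d-1)$, even for affine constraints and a straight solution path. For fixed $d$, a ratio of $O(m^{d-2}\log m)$ is attainable with exact past data and unrestricted computation, so the exponent is exact. Without the constant rank condition the exponent is $d$. The randomized ratio is $\Theta(d\log(m/d))$, but no polynomial-time rule has a polynomial ratio unless NP = RP. For affine constraints, both obstacles disappear when working sets are replaced by linear maps from objective gradients to multipliers.

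**Key words.** parametric optimization, path-following, dual-degeneracy, working sets, competitive analysis

**AMS subject classifications.** 90C31, 90C60, 68W27

## 1. Introduction.

Let $x^*(t)$, $t\in[0,1]$, be a path of solutions of

$$
\min_{x\in\mathbb R^n} f(x,t)\quad\text{subject to}\quad c_i(x,t)=0,\ i\in\mathcal E,\qquad c_i(x,t)\ge0,\ i\in\mathcal I. \tag{1.1}
$$

The parameter enters canonically, that is, $f(x,t)=f_0(x)+t\,a_f^Tx$ and $c(x,t)=c^0(x)+t\,a_c$. We write $m=|\mathcal I|$ and $d=n-|\mathcal E|$.

Kungurtsev and Jäschke [13] showed how to follow such a path when the active gradients are dependent. Their Newton corrector needs a multiplier supported on independent gradients. Each iteration therefore ends with a jump step, a linear program that selects a vertex of an approximate multiplier polytope. A new support changes the constraints in the corrector's linear system, so one would like to select a support that lasts. In real-time applications, the selection must be made before later data arrive.

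This paper determines how far the jump step can be improved in this respect. Every deterministic rule can be made to change its support at exponentially many consecutive steps, on a problem where one support would have served throughout.

### 1.1. Notation.

We use $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $\Phi_r=\sum_{j=0}^r\binom mj$. Unmarked norms and distances refer to the maximum norm. Along the path, $\mathcal A(t)\subseteq\mathcal I$ is the active set, and

$$
g(t)=\nabla_xf(x^*(t),t),\qquad a_i(t)=\nabla_xc_i(x^*(t),t).
$$

For $W\subseteq\mathcal I$, let $C_W(t)=\operatorname{span}\{a_i(t)\}_{i\in\mathcal E}+\operatorname{cone}\{a_i(t)\}_{i\in W}$.

### 1.2. Definitions.

A problem is *admissible* if it satisfies the assumptions of [13]. Thus $f$ and $c$ have locally Lipschitz second derivatives, $x^*$ is continuous, and the following hold at every $x^*(t)$.

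- *MFCQ (Mangasarian–Fromovitz).* The equality gradients are independent, and some vector orthogonal to them has positive inner product with every active inequality gradient.
- *CRCQ (constant rank).* Every subfamily of the gradients indexed by $\mathcal E\cup\mathcal A(t)$ has constant rank near $x^*(t)$.
- *GSSOSC (general strong second-order sufficiency).* For every multiplier, the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the equality gradients and to the inequality gradients with positive multiplier.

**Definition 1.1.** A working set $W\subseteq\mathcal I$ is *valid at $t$* if $W\subseteq\mathcal A(t)$, the vectors $\{a_i(t)\}_{i\in\mathcal E\cup W}$ are independent, and $g(t)\in C_W(t)$. We let OPT be the least number of closed intervals into which $[0,1]$ can be divided so that each has a working set valid throughout. If there is no such division, $\mathrm{OPT}=\infty$.

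By Carathéodory's theorem, a valid set exists at every $t$. Valid sets have at most $d$ elements.

**Definition 1.2.** Fix a grid $0=t_0<\dots<t_N=1$. The *history* up to $t$ is the restriction of $g$, the $a_i$, and $\mathcal A$ to $[0,t]$. A *rule with lookahead $\ell$* chooses, for each $k$, a set $W_k$ valid at $t_k$, using the history up to $t_{\min(k+\ell,N)}$. It is *causal* if $\ell=0$. Its cost is

$$J=1+|\{k\ge1:W_k\ne W_{k-1}\}|.$$

The competitive ratio $\rho_{\rm det}(d,m)$ is the infimum of those $\rho$ for which some deterministic causal rule has $J\le\rho\,\mathrm{OPT}$ on all admissible problems and all grids. The ratio $\rho_{\rm rand}(d,m)$ is defined in the same way for randomized rules and expected cost, with the problem fixed in advance.

Our main lower bounds use problems in the variables $x=(u,z)\in\mathbb R^d\times\mathbb R$:

$$
\min\ \tfrac12u^Tu+q(z)^Tu\quad\text{subject to}\quad z-t=0,\qquad b_i^Tu\ge0,\ i\in\mathcal I. \tag{1.2}
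$$

Suppose that $q$ is smooth, that $q(t)\in\operatorname{cone}\{b_i\}$ on $[0,1]$, and that some $\bar u$ has $b_i^T\bar u>0$ for all $i$. Then $x^*(t)=(0,t)$ and every inequality is active. The vector $(\bar u,0)$ gives the MFCQ, the constraints are affine, and the Hessian in $u$ is the identity. Hence (1.2) is admissible. A set $W$ is valid at $t$ exactly when $\{b_i\}_{i\in W}$ is independent and $q(t)\in\operatorname{cone}W:=\operatorname{cone}\{b_i\}_{i\in W}$.

Except in section 6, we specify only the values $q(t_k)$. Consecutive values are joined along a line segment, with a fixed smooth parametrization that is constant near its ends, and $q$ is constant on each side of $[0,1]$. The history up to $t_k$ then depends only on $q(t_0),\dots,q(t_k)$. It also determines the problem functions and all their derivatives wherever $z\le t_k$. By convexity, a set valid at all grid points is valid on $[0,1]$.

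## 2. Background.

### 2.1. Previous results and contribution of this paper.

Wright [18] showed that retaining suitable working sets between iterations gives fast local convergence of sequential quadratic programming on degenerate problems. The analysis in [13] establishes the local accuracy of the predictor, corrector, and jump steps. More recently, Kungurtsev [12] followed several working sets in parallel and obtained a local tracking estimate that allows the selected set to change. These results concern accuracy, whereas we count the changes.

Exponentially long solution paths are known for parametric linear and quadratic programs [15, 6]. Black and Xue [4] constructed linear programs whose parametric paths are exponential for every auxiliary objective. Nemesch et al. [16, Lemma 10] showed that arbitrarily many bases may be needed even when the optimal value is constant. These bounds measure the complexity of a known path. They do not measure what a rule loses by choosing badly among valid supports.

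That loss is a subject of competitive analysis. The phase argument for uniform task systems [5] gives $\rho_{\rm det}\le\Phi_d$ and $\rho_{\rm rand}\le1+\ln\Phi_d$. The corresponding lower bounds need an adversary who can forbid states one at a time. Here the adversary must act through the gradients, and moving the objective gradient out of one cone can move it out of many others. Related problems have been studied for matroid bases [8] and for tracking a moving point [20].

Our contribution is to determine what this geometry permits. We construct about $(m/d)^{d-2}/d$ cones that can be excluded one at a time, and we show that the CRCQ allows only $O(\Phi_{d-2})$ such cones. We know of no earlier bounds of this kind for working sets.

Several tools are borrowed. Passing from such families to online bounds is familiar in learning theory, through approximate fingerprints [1], the star number [10], and the dual Helly number [9]. Our use of a large level set together with strict concavity follows an idea of Behrend [2]. Choosing a point of large halfspace depth for online tracking appears in [20].

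### 2.2. Illustrative example.

Let $r\ge2$ and $d=r+2$, and take in (1.2) the constraints

$$
u_i\ge0,\quad u_i+u_{r+1}+u_{r+2}\ge0\quad(1\le i\le r),\qquad u_{r+1}\ge0,\quad -u_{r+2}\ge0. \tag{2.1}
$$

They hold strictly at $\bar u=(e,1,-1)$. For $q=(w,\beta,\alpha)$ with $w\in\mathbb R^r_+$, the multipliers are the nonnegative solutions of

$$
y_i+y_i'=w_i,\qquad \textstyle\sum_iy_i'+y_+=\beta,\qquad \sum_iy_i'-y_-=\alpha .
$$

For $\sigma\subseteq\{1,\dots,r\}$, let $W_\sigma$ contain the last two constraints, the second constraint of pair $i$ for $i\in\sigma$, and the first for $i\notin\sigma$. Then

$$
W_\sigma\text{ is valid}\iff \alpha\le\textstyle\sum_{i\in\sigma}w_i\le\beta. \tag{2.2}
$$

Put $s=\lfloor r/2\rfloor$, and consider three kinds of values.

1. At $q^0=(e,r+1,-1)$, both $y_+$ and $y_-$ are positive, as is a component of each pair. The valid sets are therefore exactly the $W_\sigma$.
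2. At $(e,s,s)$, the set $W_\sigma$ is valid exactly when $|\sigma|=s$.
3. If $|\sigma|=s$, then at $(e+\sum_{i\in\sigma}e_i,\,2s-1,\,-1)$ the set $W_\sigma$ is invalid, while every other $W_{\sigma'}$ with $|\sigma'|=s$ is valid.

Whichever set a rule holds, the next value can invalidate it while excluding at most one of the $\binom rs$ sets $W_\sigma$ with $|\sigma|=s$. Every deterministic causal rule can thus be forced to pay $J=\binom rs$ while $\mathrm{OPT}=1$. There are only $2r+2$ inequalities, with coefficients in $\{0,\pm1\}$.

## 3. Algorithm.

### 3.1. Overview.

Our upper bounds use the phase scheme of [5]. The scheme remembers which working sets have been valid since the current phase began, and it starts a new phase when none remain. It takes the exact history as input, so as to isolate selection from prediction and correction.

### 3.2. Algorithm description.

**Algorithm 1.** Set $j=0$. For $k=0,\dots,N$:

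1. Let $V$ be the family of working sets valid throughout $[t_j,t_k]$.
2. If $V=\emptyset$, start a new phase: set $j=k$ and recompute $V$.
3. If $k=j$, or if the current working set is not in $V$, make a new selection.

We consider three ways to select.

#### 3.2.1. Deterministic selection.

A *continuation* is an admissible problem with the same history up to $t_k$, considered on some interval $[t_k,\tau]$. It *eliminates* $W$ if $W$ is invalid somewhere on that interval. Let $\nu(W)$ be the least number of members of $V$ eliminated by a continuation that eliminates $W$, with $\nu(W)=\infty$ if there is none. Select a $W\in V$ that maximizes $\nu(W)$.

#### 3.2.2. Random selection.

Select a member of $V$ uniformly at random.

#### 3.2.3. Selection of a gain.

This variant applies to affine constraints and gives up independent supports. Let the columns of $Z$ form a basis of the subspace orthogonal to the equality gradients. Put $q(t)=Z^Tg(t)$, and let $B$ have columns $Z^Ta_i$, $i\in\mathcal I$. A *gain* is a matrix $Y\in\mathbb R^{m\times d}$. It is *valid at $t$* if $Yq(t)$ is the inequality part of a multiplier:

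$$
BYq(t)=q(t),\qquad Yq(t)\ge0,\qquad [Yq(t)]_i=0\quad(i\notin\mathcal A(t)). \tag{3.1}
$$

These conditions are linear in $Y$. Each $W\in V$ gives a gain $Y^W$, obtained by padding a fixed left inverse of the submatrix $B_W$ with zero rows. This gain is valid whenever $W$ is.

Select a centerpoint of the points $Y^W$, $W\in V$ (see section 4.1). In step 3, select again only if $k=j$ or the current gain is invalid at $t_k$. The cost $J$ now counts successive gains.

## 4. Bounds on the competitive ratio.

### 4.1. Preliminaries.

We use two classical results. By Turán's theorem, a graph with $v$ vertices and average degree at most $\Delta$ has an independent set of size at least $v/(\Delta+1)$. By the centerpoint theorem [14, section 1.4], any $v$ points of $\mathbb R^D$, counted with multiplicity, have a *centerpoint*: a point such that every closed halfspace containing it contains at least $v/(D+1)$ of them.

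**Lemma 4.1.** *Algorithm 1 has at most* OPT *phases.*

*Proof.* Suppose a phase starts at $t_j$ and the next starts at $t_k$. No set is valid throughout $[t_j,t_k]$, so an optimal division has a division point in $(t_j,t_k)$. These open intervals are disjoint. ∎

The CRCQ enters only through the next lemma.

**Lemma 4.2.** *In an admissible problem, let $S\subseteq W\subseteq U$, where $U$ is active throughout an interval $T$. If $\{a_i(t)\}_{i\in\mathcal E\cup W}$ is independent at one point of $T$, it is independent throughout $T$. In that case, for each $h\in U$, the statement*

$$a_h(t)\in C_W(t)+\operatorname{span}\{a_i(t)\}_{i\in S}$$

*holds either everywhere or nowhere on $T$.*

*Proof.* The constraint gradients do not depend explicitly on $t$, and $x^*$ is continuous. By the CRCQ, every subfamily indexed within $\mathcal E\cup U$ has locally constant, hence constant, rank on $T$. This proves the first claim.

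It also shows that $a_h(t)$ lies in the span of $\{a_i(t)\}_{i\in\mathcal E\cup W}$ either always or never. In the former case its coefficients are continuous. The vanishing of any one coefficient is a rank condition, so each coefficient has constant sign. The statement in question says that the coefficients indexed by $W\setminus S$ are nonnegative. ∎

### 4.2. Main results.

For $d\ge3$ and $K\ge2$, choose an integer $R$ that maximizes the size $F(d,K)$ of

$$
\mathcal F=\Big\{\kappa\in\{0,\dots,K-1\}^d:\ \kappa_1=\kappa_2,\ \sum_{i=2}^d\kappa_i=R\Big\}.
$$

The sum takes at most $(d-1)K$ values, so

$$F(d,K)\ge K^{d-2}/(d-1). \tag{4.1}$$

**Theorem 4.3.** *Let $d\ge3$, $K\ge2$, and $m=dK$. There are vectors $b_1,\dots,b_m\in\mathbb Q^d$ with the following property. For every deterministic rule with lookahead $\ell$, every integer $2\le M\le F(d,K)$, and every grid with $(\ell+1)M$ points, there is a smooth $q$ with $\|q(t)\|\le2$ for which (1.2) is admissible and*

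$$\mathrm{OPT}=1,\qquad J\ge M.$$

*The set that is valid throughout can be taken to have strictly positive multipliers and a gradient matrix of condition number less than $2$. The conclusion persists if the rule need only return sets with $|W_k|\le d$ and*

$$\operatorname{dist}(q(t_k),\operatorname{cone}W_k)<(7m)^{-4}. \tag{4.2}$$

The next theorem shows that this construction is close to the worst possible, even among problems with nonlinear constraints and changing active sets.

**Theorem 4.4.** *Let $d\ge3$, $m\ge2d$, and $K=\lfloor m/d\rfloor$. Then*

$$
\frac{K^{d-2}}{d-1}\ \le\ \rho_{\rm det}(d,m)\ \le\ 1+10\,\Phi_{d-2}\ln\Phi_d ,
$$

$$
(d-2)\ln K-\ln(d-1)\ \le\ \rho_{\rm rand}(d,m)\ \le\ 1+\ln\Phi_d .
$$

**Theorem 4.5.** *On admissible problems with affine constraints, the deterministic causal selection of gains in section 3.2.3 has $J\le\big(1+(md+1)\ln\Phi_d\big)\,\mathrm{OPT}$.*

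For fixed $d$, Theorem 4.4 places $\rho_{\rm det}$ between $\Omega(m^{d-2})$ and $O(m^{d-2}\log m)$. Since $\ln\Phi_d\le d+d\ln(m/d)$ and $\rho_{\rm rand}\ge1$, it also gives $\rho_{\rm rand}=\Theta(d\log(m/d))$, with absolute constants.

The tolerance (4.2) covers inexact methods. Suppose an iterate has $z=t_k$ and nonnegative inequality multipliers supported on $W_k$. Then (4.2) holds whenever its primal error and stationarity residual sum to less than $(7m)^{-4}$.

In particular, consider Algorithm 1 of [13] with deterministic subproblem solvers, on a grid of $F(d,K)$ points. On some problem with $\mathrm{OPT}=1$, it either fails to maintain this accuracy or changes its working set at every step. No other objective or tie-breaking rule for the jump step avoids this, as long as it is deterministic and causal.

### 4.3. Proofs of results.

We first construct the vectors of Theorem 4.3. Put

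$$\varepsilon=\frac1{64m^3},\qquad \varphi(j)=j-\frac{j^2}{4K}.$$

For $1\le i\le d$ and $0\le j<K$, let $b_{i,j}=e_i+\varepsilon p_{i,j}$, where

$$
p_{1,j}=-je_2+je_3,\qquad p_{2,j}=\varphi(j)e_1-je_3,\qquad p_{i,j}=\varphi(j)e_1-je_2\quad(i\ge3).
$$

We have $\|p_{i,j}\|\le K$ and $e^Tb_{i,j}\ge\frac12$, so we may take $\bar u=e$.

The indices $(i,j)$ with a given $i$ form *block $i$*. We identify $\kappa\in\{0,\dots,K-1\}^d$ with the working set $\{(i,\kappa_i)\}_{i=1}^d$ and call it a *transversal*. Its matrix is $I+\varepsilon P_\kappa$, where $P_\kappa$ has columns $p_{i,\kappa_i}$. The matrix $P_\kappa$ has zero diagonal, and $\|P_\kappa\|\le m$. Hence $I+\varepsilon P_\kappa$ has condition number less than $2$, and its inverse has norm at most $2$.

**Lemma 4.6.** *The vector $e$ is interior to the cone of every transversal. For every $W$ with $|W|\le d$, there is a vector $q_W$ with $\|q_W\|\le2$ such that*

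$$
\operatorname{dist}(q_W,\operatorname{cone}W)\ge(7m)^{-4},\qquad q_W\in\operatorname{int}\operatorname{cone}\lambda\quad\text{for all }\lambda\in\mathcal F\setminus\{W\}.
$$

*Proof.* Let $\|q\|\le2$, let $\lambda$ be a transversal, and put $y=(I+\varepsilon P_\lambda)^{-1}q$. Then $\|y\|\le4$ and

$$
\|y-q\|\le4\varepsilon m<1,\qquad y=q-\varepsilon P_\lambda q+\varepsilon^2P_\lambda^2y. \tag{4.3}
$$

Taking $q=e$ gives $y>0$, which proves the first claim.

If $W$ is not a transversal, it misses some block $i$, and we take $q_W=e$. Indeed, let $v$ be a nonnegative combination of the vectors of $W$, with coefficients summing to $\theta$. Then $v_i\le\varepsilon K\theta$ and $e^Tv\ge\theta/2$. If $\|v-e\|\le\frac12$, we get $\theta\le3d$ and $v_i\le3\varepsilon m<\frac12$, a contradiction.

For transversals we use vectors of the form

$$q=w+\varepsilon\gamma e_h,\qquad w_h=0,\qquad 1\le w_i\le2\ \ (i\ne h),\qquad|\gamma|\le2m.$$

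Define the margin $\mu(\lambda)=\gamma-[P_\lambda w]_h$. Since $P_\lambda$ has zero diagonal, (4.3) gives $y_i>0$ for $i\ne h$, and

$$|y_h/\varepsilon-\mu(\lambda)|\le4\varepsilon m^2=\frac1{16m}.$$

If $\mu(\lambda)\ge1/(8m)$, then $q\in\operatorname{int}\operatorname{cone}\lambda$. If $\mu(\lambda)\le-1/(8m)$, then $y_h\le-\varepsilon/(16m)$, and therefore

$$\operatorname{dist}(q,\operatorname{cone}\lambda)\ge\frac{\varepsilon}{32m}=\frac1{2048m^4}\ge(7m)^{-4}.$$

Given $W=\kappa$, it thus suffices to make $\mu(\kappa)\le-1/(8m)$, and $\mu\ge1/(8m)$ on $\mathcal F\setminus\{\kappa\}$. There are three cases.

*Case 1: $\kappa_1>\kappa_2$.* Take $h=3$, $w=e-e_3$, and $\gamma=\frac12$. Then $\mu(\lambda)=\frac12-\lambda_1+\lambda_2$. This equals $\frac12$ on $\mathcal F$ and is at most $-\frac12$ at $\kappa$.

*Case 2: $\kappa_1+\sum_{i\ge3}\kappa_i<R$.* Take $h=2$, $w=e-e_2$, and $\gamma=\frac12-R$. Then $\mu(\lambda)=\frac12-R+\lambda_1+\sum_{i\ge3}\lambda_i$. Again this equals $\frac12$ on $\mathcal F$ and is at most $-\frac12$ at $\kappa$.

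*Case 3: neither inequality holds.* Then $\sum_{i\ge2}\kappa_i\ge R$, and equality forces $\kappa_1=\kappa_2$, hence $\kappa\in\mathcal F$. Consequently, every $\lambda\in\mathcal F\setminus\{\kappa\}$ differs from $\kappa$ in some coordinate $i\ge2$. Take $h=1$ and

$$
w_i=\frac1{\varphi'(\kappa_i)}\in[1,2]\quad(i\ge2),\qquad \gamma=\sum_{i\ge2}w_i\varphi(\kappa_i)-\frac1{8K}.
$$

Then $|\gamma|\le2m$. Expanding the quadratic $\varphi$ about each $\kappa_i$ gives

$$
\mu(\lambda)=-\frac1{8K}+\sum_{i\ge2}(\kappa_i-\lambda_i)+\frac1{4K}\sum_{i\ge2}w_i(\lambda_i-\kappa_i)^2 .
$$

Thus $\mu(\kappa)=-1/(8K)$. For $\lambda\in\mathcal F\setminus\{\kappa\}$, the first sum is nonnegative and the second is at least $1$, so $\mu(\lambda)\ge1/(8K)$. ∎

*Proof of Theorem 4.3.* Divide the grid into $M$ consecutive groups of $\ell+1$ points, and set $q=e$ on the first group. Once $q$ is fixed through group $s$, the set $W^s$ chosen at the first point of that group is determined. Set $q=q_{W^s}$ on group $s+1$.

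Lemma 4.6 forces $W^{s+1}\ne W^s$, even under (4.2). Hence $J\ge M$. Since $M-1<|\mathcal F|$, some $\lambda\in\mathcal F$ differs from all of $W^1,\dots,W^{M-1}$. Every grid value of $q$ is interior to $\operatorname{cone}\lambda$, and by convexity so is the whole curve. ∎

For the upper bound, we limit the number of working sets that can be eliminated separately.

**Lemma 4.7.** *Let $d\ge3$, and let $W^1,\dots,W^r$ be valid at $t_k$. Suppose that for each $j$, some continuation eliminates $W^j$ and none of the others. Then $r\le5\Phi_{d-2}$.*

*Proof.* If an index of $W^j$ becomes inactive during continuation $j$, that index belongs to none of the other sets. This accounts for at most $m$ sets. At most $\Phi_{d-2}$ further sets have $d-2$ or fewer elements.

Consider any remaining $j$. The union of all $r$ sets is active throughout continuation $j$. By Lemma 4.2, the gradients indexed by $\mathcal E\cup W^j$ stay independent. There is therefore a time $\tau_j$ in this continuation with $g(\tau_j)\notin C_{W^j}(\tau_j)$. We can choose $S^j\subset W^j$ with $|S^j|=d-2$ and

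$$g(\tau_j)\notin C_{W^j}(\tau_j)+\operatorname{span}\{a_i(\tau_j)\}_{i\in S^j}. \tag{4.4}$$

If $g(\tau_j)$ is outside the span of the gradients indexed by $\mathcal E\cup W^j$, any choice works. Otherwise some index of $W^j$ has a negative coefficient, and we omit that index from $S^j$.

We claim that at most three values of $j$ share the same set $S$. Suppose that $j=1,2,3,4$ do. At any time in any of these four continuations, the quotient of $\mathbb R^n$ by $\operatorname{span}\{a_i\}_{i\in\mathcal E\cup S}$ is a plane. The image $D_j$ of $C_{W^j}$ in this plane is a ray or a sector of angle less than $\pi$. It is generated by the images of the $a_i$ with $i\in W^j\setminus S$.

At time $\tau_4$ of continuation 4, the image of $g$ lies in $D_1\cap D_2\cap D_3$, and it is nonzero by (4.4). Measure angles from it. The three cones become intervals in $(-\pi,\pi)$ that contain $0$. The intersection of three such intervals equals the intersection of two of them. After relabeling the first three sets and their continuations, we have

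$$D_1\cap D_2\subseteq D_3. \tag{4.5}$$

Whatever their position, the intersection of two rays or sectors of this kind is generated by those of their generators that lie in both. Thus (4.5) holds exactly when each generator of $D_1$ or $D_2$ that lies in both also lies in $D_3$. By Lemma 4.2, each of these membership statements is constant in time.

Following continuation 4 backward, we obtain (4.5) at $t_k$, where all the continuations agree. Following continuation 3 forward, we obtain it at $\tau_3$. There the image of $g$ lies in $D_1\cap D_2$ but, by (4.4), not in $D_3$. This contradiction proves the claim.

Hence $r\le m+\Phi_{d-2}+3\binom m{d-2}\le5\Phi_{d-2}$. ∎

*Proof of Theorem 4.4.* For the lower bounds, we use the construction with $dK$ constraints and add $m-dK$ constraints that are never active. The deterministic lower bound then follows from Theorem 4.3 and (4.1).

For the deterministic upper bound, consider a selection as in section 3.2.1. Let $\nu=\max_{W\in V}\nu(W)$, and suppose it is finite. For each $W\in V$, fix a continuation that eliminates $W$ and at most $\nu-1$ other members of $V$. Join $W$ to those members by edges.

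The resulting graph has average degree at most $2(\nu-1)$. Every independent set satisfies the hypothesis of Lemma 4.7. Turán's theorem therefore gives

$$\frac{|V|}{2\nu-1}\le5\Phi_{d-2}.$$

Between successive selections in a phase, $V$ thus loses at least a fraction $1/(10\Phi_{d-2})$ of its members. If $\nu=\infty$, no further selection occurs. Since $1\le|V|\le\Phi_d$, a phase has at most $1+10\Phi_{d-2}\ln\Phi_d$ selections. Lemma 4.1 completes the bound.

For the randomized upper bound, note that the phases and the families $V$ do not depend on the random choices. By induction, the set held under section 3.2.2 is uniform on $V$. When $|V|$ drops from $v$ to $v'\ge1$, a selection occurs with probability

$$\frac{v-v'}{v}\le\ln\frac{v}{v'}.$$

The expected number of selections in a phase is therefore at most $1+\ln\Phi_d$.

For the randomized lower bound, let $\lambda^1,\dots,\lambda^F$ be a uniformly random ordering of $\mathcal F$, where $F=F(d,K)$. Start with $q(t_0)=e$. In round $s=1,\dots,F-1$, present, in a fixed order, all the vectors $q_W$ with $|W|\le d$ and $W\notin\{\lambda^{s+1},\dots,\lambda^F\}$. The set $\lambda^F$ is always valid, so $\mathrm{OPT}=1$.

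The set held just before round $s$ depends only on $\lambda^1,\dots,\lambda^{s-1}$ and the rule's random choices. Conditional on these, it lies outside $\{\lambda^{s+1},\dots,\lambda^F\}$ with probability at least $1/(F-s+1)$. In that event it must change during the round. The expected cost is thus at least $\sum_{j=1}^F1/j\ge\ln F$. Some fixed ordering has at least this expected cost, and (4.1) finishes the proof. ∎

*Proof of Theorem 4.5.* Let $Y$ be the centerpoint selected for a family $V$. If $Y$ is invalid at a time $t$, it violates one of the linear conditions (3.1). Some closed halfspace containing $Y$ then consists of invalid gains. Hence at least $|V|/(md+1)$ members of $V$ are invalid at $t$.

This shows that $Y$ is valid when it is selected. It also shows that $V$ loses at least a fraction $1/(md+1)$ of its members between selections in a phase. Now apply Lemma 4.1. ∎

## 5. Discussion and practical implementation.

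The two powers of $m$ saved over exhaustive search are due to the CRCQ. Without it, a single working set can be made to lose independence.

**Proposition 5.1.** *Let $d\ge3$ and $m\ge2d$. If the CRCQ is removed from the definition of admissibility, the deterministic ratio lies between $\lfloor m/d\rfloor^d$ and $\Phi_d$.*

*Proof.* With arbitrary selections from $V$, Algorithm 1 makes at most $\Phi_d$ selections per phase. Lemma 4.1 does not use the CRCQ, so the upper bound follows.

For the lower bound, let $K=\lfloor m/d\rfloor$ and replace the inequalities of (1.2) by

$$u_i+\eta_i\,\alpha_{i,j}(z)\,u_{i+1}\ge0\qquad(1\le i\le d,\ 0\le j<K).$$

Here $u_{d+1}=u_1$, $\eta_i=-1$ for $i\le d-2$, $\eta_{d-1}=\eta_d=1$, and the $\alpha_{i,j}$ are smooth with values in $[0,1]$. The MFCQ holds with $\bar u_i=d+1-i$, and the GSSOSC holds as before. The determinant of a transversal $\lambda$ is $1-\prod_i\alpha_{i,\lambda_i}$.

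Start at $(\alpha,q)=(0,e)$, where exactly the transversals are valid. Whenever the rule holds a nontransversal, return to this state. Whenever it holds a transversal $\kappa$, move to $q=0$, with $\alpha$ equal to the indicator of $\kappa$. This makes $\kappa$ dependent.

Make each transition through $(0,0)$, scaling only one of $\alpha$ and $q$ at a time. A transversal then stays valid as long as it has not been targeted. On a grid of $K^d$ points we obtain $J=K^d$ and $\mathrm{OPT}=1$. ∎

The cost $J$ counts every change of support, including a return to an earlier one. A method could instead store several working sets or follow them in parallel, as in [12]. An *$s$-list rule* is a deterministic causal rule that holds at most $s$ working sets, at least one of which is valid at the current grid point. Its cost $J$ counts successive lists.

**Proposition 5.2.**

*(a) Let $d=sd'$ with $d'\ge3$, and let $m=dK$ with $K\ge2$. Every $s$-list rule has $J\ge K^{d'-2}/(d'-1)$ on some admissible problem (1.2) with $\mathrm{OPT}=1$.*

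*(b) If $s>m+d\log_2(2d\Phi_d+1)$, some $s$-list rule has $J\le(1+\log_2\Phi_d)\,\mathrm{OPT}$ on all admissible problems with affine constraints.*

*Proof.* (a) Take the direct sum of $s$ copies of the construction in dimension $d'$, starting from $e$ in each. A working set is valid exactly when its restriction to every copy is valid.

Given the current list, present $q_W$ in copy $j$, where $W$ is the restriction of the $j$th member to that copy. If there is no $j$th member, or if $|W|>d'$, present $e$. This invalidates the whole list and excludes at most one member of $\mathcal F$ in each copy. We can do this $F(d',K)-1$ times while keeping $\mathrm{OPT}=1$.

(b) This is the usual $\varepsilon$-net argument [11]. Which members of $V$ are valid at $t$ is determined by $\mathcal A(t)$ and by the signs of at most $d\Phi_d$ linear forms in $q(t)\in\mathbb R^d$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom Hi\le(2H+1)^d$ faces. There are therefore fewer than $2^s$ possible patterns.

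Draw $s$ members of $V$ independently and uniformly. A pattern that invalidates at most half of $V$ invalidates all of them with probability at most $2^{-s}$. Hence there is a list that can fail only when more than half of $V$ is invalid. Select such a list in Algorithm 1, keep it until it fails or the phase ends, and apply Lemma 4.1. ∎

Randomization also removes the exponential ratio, but it cannot do so efficiently in general. The next result holds even when the whole future is known.

**Theorem 5.3.** *Fix $\delta\in(0,1)$ and a polynomial $\pi\ge1$. Suppose that a randomized polynomial-time algorithm, given the constraints (2.1) and all the integer grid values of an admissible problem (1.2), returns valid working sets with expected cost at most $\pi(m)N^{1-\delta}\,\mathrm{OPT}$. Then* NP = RP.

*Proof.* Given three-element sets $G_1,\dots,G_h\subseteq\{1,\dots,r\}$, it is NP-complete to decide whether some $\sigma$ meets each of them exactly once [17]. Let $q^j=(\sum_{i\in G_j}e_i,1,1)$, and let $q^0$ be as in section 2.2. By (2.2), $W_\sigma$ is valid at $q^j$ exactly when $|\sigma\cap G_j|=1$. In particular, all these vectors lie in the cone of the constraint gradients.

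Repeat the cycle $q^0,q^1,\dots,q^h$ a total of

$$M=\big\lceil(2\pi(m)(h+1))^{1/\delta}\big\rceil$$

times. This input has polynomial size. If a solution $\sigma$ exists, then $\mathrm{OPT}=1$ and the expected cost is at most $M/2$. With probability at least $\frac12$ we then have $J\le M$, so one working set is held throughout some cycle.

That set is valid at $q^0$, so it has the form $W_\sigma$. It is valid at every $q^j$, so $\sigma$ is a solution. Accepting only when a returned set encodes a solution gives an RP algorithm. ∎

Gains escape this obstacle as well.

**Proposition 5.4.** *Consider admissible problems with affine constraints. Suppose $B$ and the $q(t_k)$ are rational, each of encoding length at most a known bound $L$, and that $q(t_k)$ and $\mathcal A(t_k)$ are supplied at $t_k$. Then valid gains can be chosen deterministically and causally, in time polynomial in $m,d,L$ per grid point, with $J\le\operatorname{poly}(m,d,L)\,\mathrm{OPT}$.*

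*Proof.* Given a separation oracle, the ellipsoid method finds a point of a rational polyhedron or reports that it is empty. Its running time is polynomial in the dimension and in a bound on the encoding length of each defining inequality [7, Theorem 6.4.1].

Run this method in the space of gains. When it queries $Y$, use $Y$ from the current grid point for as long as it is valid. At the first grid point where it is invalid, answer with a violated inequality from (3.1).

These answers are correct both for the empty polyhedron and for the polyhedron $Q$ that the returned inequalities define. Unless the grid ends first, the method therefore reports emptiness after polynomially many queries, and $Q$ is empty. No $Y^W$, and hence no working set, was then valid at all the grid points of this run. In particular, the run involved at least two grid points.

Restart at the current grid point. As in Lemma 4.1, there are at most OPT runs, and each grid point belongs to at most two of them. ∎

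## 6. An example with polynomial data.

The preceding bounds are relative to OPT. We finish by showing that OPT itself can be exponential for a cubic objective, affine constraints, and a straight solution path. The construction adapts the folding of Ben-Tal and Nemirovski [3], in the form of Yarotsky's sawtooth expansion of a parabola [19].

**Proposition 6.1.** *For every $r\ge3$, there is an admissible problem (1.2) with $d=2r+2$, $m=3r+2$, and quadratic $q$, such that $\mathrm{OPT}\ge2^r/(12\sqrt r)$.*

*Proof.* Let $\psi(t)=t(1-t)$. Define the system $By=q(t)$ in the nonnegative unknowns $y=(v_0,\dots,v_r,\alpha,\beta,\zeta)$ by

$$
\begin{gathered}
v_0=t,\qquad v_j+\alpha_j-2v_{j-1}=0,\qquad v_j+\beta_j+2v_{j-1}=2\quad(1\le j\le r),\\
\sum_{j=1}^r4^{-j}v_j-\zeta=\psi(t)-4^{-r-1}.
\end{gathered}
$$

The vectors $b_i$ are the columns of $B$. The homogeneous system has no nonzero nonnegative solution, so $\bar u$ exists by Gordan's theorem.

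Let $T(v)=\min(2v,2-2v)$ and $\delta_j=T(v_{j-1})-v_j$. The first line gives $\delta_j\ge0$ and $v_j+\delta_j\le1$. Since $4\psi=2T-T^2$,

$$4\psi(v_{j-1})=v_j+\psi(v_j)+\delta_j(2-2v_j-\delta_j)\ge v_j+\psi(v_j)+\delta_j^2.$$

Summing with weights $4^{-j}$ gives

$$
\psi(t)\ge\sum_{j=1}^r4^{-j}v_j+4^{-r}\psi(v_r)+\sum_{j=1}^r4^{-j}\delta_j^2,
$$

with equality when all $\delta_j$ vanish. Since $\psi\le\frac14$, the iterates $v_j=T^j(t)$ give a solution with $\zeta\ge0$. The problem is therefore admissible.

The same inequality shows that every solution has $\sum_j4^{-j}\delta_j^2\le4^{-r-1}$. As $T$ is $2$-Lipschitz, the Cauchy–Schwarz inequality gives

$$|v_j-T^j(t)|\le\sum_{i=1}^j2^{j-i}\delta_i\le2^{j-r-1}\sqrt r.$$

Take the largest $j$ with $2^j\le2^{r-1}/\sqrt r$. At the points $t=i2^{-j}$, $0\le i\le2^j$, the value $T^j(t)$ alternates between $0$ and $1$. So, for any choice of multipliers, $v_j$ is alternately at most $\frac14$ and at least $\frac34$.

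On an interval with a fixed valid working set, the corresponding $v_j$ is a polynomial of degree at most two. Such an interval contains at most three of these points. Hence $\mathrm{OPT}\ge2^j/3\ge2^r/(12\sqrt r)$. ∎

## 7. Conclusion.

Under the MFCQ, the CRCQ, and the GSSOSC, and for fixed $d\ge3$, the best deterministic jump step has a competitive ratio of order $m^{d-2}$, up to a factor $\log m$. For $m=2d$, the ratio grows exponentially with $d$. Randomization reduces it to $\Theta(d\log(m/d))$, but no polynomial-time rule has a polynomial ratio unless NP = RP. For affine constraints with rational data, giving up independent supports yields an efficient deterministic method with a polynomial ratio.

Two questions remain open. The first is whether the logarithm in the deterministic upper bound is needed. The second is whether gains can be extended to nonlinear constraints and combined with a Newton corrector.

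## References

[1] D. Angluin, *Negative results for equivalence queries*, Mach. Learn., 5 (1990), pp. 121–150.

[2] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA, 32 (1946), pp. 331–332.

[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[4] A. E. Black and L. Xue, *Any Proof of Polynomial Hirsch Must be Completely Incoherent*, preprint, arXiv:2607.11628, 2026.

[5] A. Borodin, N. Linial, and M. E. Saks, *An optimal on-line algorithm for metrical task system*, J. ACM, 39 (1992), pp. 745–763.

[6] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3 (2012), pp. 168–195.

[7] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

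[8] A. Gupta, K. Talwar, and U. Wieder, *Changing bases: Multistage optimization for matroids and matchings*, in Proceedings of ICALP, 2014.

[9] S. Hanneke, R. Livni, and S. Moran, *Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games*, in Proceedings of COLT, 2021.

[10] S. Hanneke and L. Yang, *Minimax analysis of active learning*, J. Mach. Learn. Res., 16 (2015), pp. 3487–3602.

[11] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), pp. 127–151.

[12] V. Kungurtsev, *Riemannian Real-Time Optimization for Robotics: Active Set SQP Parametric Pathfollowing*, preprint, arXiv:2611.12766, 2026.

[13] V. Kungurtsev and J. Jäschke, *A predictor-corrector path-following algorithm for dual-degenerate parametric optimization problems*, SIAM J. Optim., 27 (2017), pp. 538–564.

[14] J. Matoušek, *Lectures on Discrete Geometry*, Springer, New York, 2002.

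[15] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program., 19 (1980), pp. 213–219.

[16] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann, *Approximation Algorithms for Right-Hand-Side Parametric Linear Programming Problems*, preprint, arXiv:2611.09378, 2026.

[17] T. J. Schaefer, *The complexity of satisfiability problems*, in Proceedings of STOC, 1978, pp. 216–226.

[18] S. J. Wright, *Modifying SQP for degenerate problems*, SIAM J. Optim., 13 (2002), pp. 470–497.

[19] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Netw., 94 (2017), pp. 103–114.

[20] K. Yi and Q. Zhang, *Multidimensional online tracking*, ACM Trans. Algorithms, 8 (2012).
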